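\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathcal{HS}}
\newcommand{\pen}{\mathrm{pen}}
\begin{document}

\title{Functional linear regression with derivatives:\\ minimax prediction for square integrable curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax prediction error in the functional linear model with derivatives of Mas and Pumo, when the curves and the noise are only square integrable. Up to constants it is the sum of a spectral term and of $n^{-1}\E\max_{i\leq n}\|X_i\|^2$. One predictor, with no tuning parameter, attains it for every positive smoothness, every eigenvalue decay and every tail. Under the regularity assumption of Mas and Pumo the rate is $n^{-2/3}$ if and only if six moments are bounded, whereas three suffice without the derivative. Above six moments we give the exact constant. We also show that the bound close to $n^{-1/2}$ originally stated for this model does not hold for the original predictor.
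\end{abstract}

\section{Introduction}

Predicting a real response from a curve is a central task of Functional Data Analysis. The basic tool is the linear model of Ramsay and Dalzell (1991),
\begin{equation}
y_i=\langle\theta,X_i\rangle+\varepsilon_i. \label{flm}
\end{equation}
We refer to Cai, Hall (2006) and Cai, Yuan (2012) for optimal rates, to Comte, Johannes (2012) and Brunel, Mas, Roche (2016) for adaptation, and to Meister (2011) for exact constants. These authors work with moments of order four at least. For bounded inputs in a Hilbert space, optimal rates are due to Caponnetto, De Vito (2007) and Blanchard, M\"ucke (2018). Mollenhauer et al.\ (2025) allow heavy tails in the noise. Pathak, Wainwright, Xiao (2023) give a variational formula for the order of the minimax risk when an ellipsoid of slopes and the law of the inputs are both given.

Mas and Pumo (2006) added to (\ref{flm}) a second slope, which acts on the derivative $X_i'$. They assume that the curves are bounded and that each slope is regular with respect to the covariance of its own regressor. Their main theorem states that a predictor with two penalties $\alpha$ and $\beta$ has mean square error
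\begin{equation}
O\left(\frac{\beta^2}{\alpha^2}\right)+O\left(\frac{1}{\alpha^2\beta^2n}\right), \label{MP}
\end{equation}
which can be brought close to $n^{-1/2}$. They claim without proof that eight moments could replace boundedness, and they leave optimality open. The model was later extended to generalized responses by Ahmedou, Marion, Pumo (2016) and to spatial data by Bouka, Dabo-Niang, Nkiet (2018).

The general theory does not settle the question. The two slopes may be merged into one, but their regularity is then lost (see Section \ref{ident}), and for a slope which is merely bounded the results on ridge regression give $n^{-1/2}$; see Mourtada, Rosasco (2022). The closest work we know is Suzuki, Sugiyama (2013), on sums of functions each of which is regular with respect to its own kernel. They obtain the first of the two rates of our Corollary \ref{rates}, for smoothness $s\leq1/2$. They need bounded inputs, bounded noise, a sup-norm inequality and a restricted eigenvalue condition. The last condition forbids the components to cancel each other, so it fails for a curve and its derivative.

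We show here that this cancellation is harmless when the tails are light, and we find its cost when they are heavy. The minimax error contains the term $n^{-1}\E\max_{i\leq n}\|X_i\|^2$, which no amount of smoothness removes. In the setting of Mas and Pumo, with bounded curves or with eight moments, this term is negligible and the minimax error is equivalent to an explicit multiple of $n^{-2/3}$.

The next two sections fix the notation and the model. We then explain why a new predictor is needed, and define it. The main results are followed by some examples, and the proofs are collected in the last section.

\section{About the spaces and the differential operator}

Let $L=L^2[0,1]$ and let $W$ be the Sobolev space of functions of $L$ whose derivative is in $L$, with $\|x\|_W^2=\|x\|_L^2+\|x'\|_L^2$. Indices of norms are dropped when the space is clear. The operator $Dx=x'$ is a contraction from $W$ to $L$. The functions
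\[
e_0=1,\qquad e_j(t)=\frac{\sqrt2\cos(\pi jt)}{\sqrt{1+\pi^2j^2}},\qquad f_j(t)=-\sqrt2\sin(\pi jt)\qquad(j\geq1)
\]
form orthonormal bases $(e_j)_{j\geq0}$ of $W$ and $(f_j)_{j\geq1}$ of $L$, and
\begin{equation}
De_0=0,\quad De_j=d_jf_j,\quad D^*f_j=d_je_j,\qquad d_j=\frac{\pi j}{\sqrt{1+\pi^2j^2}}. \label{svd}
\end{equation}

The operator and Hilbert-Schmidt norms are written $\|\cdot\|_\infty$ and $\|\cdot\|_{\HS}$, and $x\otimes x=\langle x,\cdot\rangle x$. We write $S\preceq T$ when $T-S$ is positive. The eigenvalues of a positive compact operator are $\lambda_1(T)\geq\lambda_2(T)\geq\dots$ By the min-max principle, $\lambda_k$ is monotone for $\preceq$ and $1$-Lipschitz for $\|\cdot\|_\infty$.

\section{The model}

We observe $n$ independent copies $(y_i,X_i)$ of $(y,X)$, where
\begin{equation}
y=\langle\phi,X\rangle_W+\langle\psi,X'\rangle_L+\varepsilon. \label{model}
\end{equation}
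Given a new independent curve $X_{n+1}$, the target is
\[
y_{n+1}^*=\langle\phi,X_{n+1}\rangle_W+\langle\psi,X_{n+1}'\rangle_L.
\]
Our only assumption on the distributions is, for some $M,\sigma>0$,
\[
\mathbf{H1}:\quad\E\|X\|_W^2\leq M^2,\qquad\E(\varepsilon|X)=0,\qquad\E(\varepsilon^2|X)\leq\sigma^2.
\]
Set $\Gamma=\E(X\otimes X)$, $\Gamma''=\E(X'\otimes X')=D\Gamma D^*$ and $\lambda_k=\lambda_k(\Gamma)$. Then $\lambda_k(\Gamma'')\leq\lambda_k\leq M^2/k$. Regularity is measured by an index $s>0$:
\[
\mathbf{H2}:\quad\phi=\Gamma^sg_1,\quad\psi=(\Gamma'')^sg_2,\qquad\|g_1\|_W\leq R_1,\quad\|g_2\|_L\leq R_2.
\]
Unless otherwise stated $R_1$ and $R_2$ are positive, and $R=R_1+R_2$.

Assumption $\mathbf{A4}$ of Mas and Pumo is $\mathbf{H2}$ with $s=1/2$. They also assume that $X$ is centered and bounded ($\mathbf{A1}$), that $\Gamma$ and $\Gamma''$ are injective ($\mathbf{A2}$) and that $\phi+D^*\psi\neq0$ ($\mathbf{A3}$). Our upper bounds need none of these.

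For a set $\mathcal{D}$ of laws of $X$, the minimax error is
\[
\mathcal{R}_n(\mathcal{D})=\inf_{\widetilde y}\ \sup\ \E(\widetilde y-y_{n+1}^*)^2.
\]
The infimum is over all measurable functions of the sample and of $X_{n+1}$. The supremum is over the laws in $\mathcal{D}$ and over the noises and slopes satisfying $\mathbf{H1}$ and $\mathbf{H2}$. Two kinds of sets will be used.
\begin{itemize}
\item For $2\leq p<\infty$, $\mathcal{M}_p$ is defined by $\E\|X\|^p\leq M^p$. The set $\mathcal{M}_\infty$ is defined by $\|X\|\leq M$ a.s.
\item For a random variable $U\geq0$ and a sequence $\ell=(\ell_k)$, $\mathcal{D}(U,\ell)$ is defined by $\Pb(\|X\|^2>x)\leq\Pb(U>x)$ for all $x$ and $\lambda_k\leq\ell_k$ for all $k$.
\end{itemize}

\section{Estimation procedure}

\subsection{The moment method revisited}

Let $\Gamma_n$ and $\delta_n$ be the empirical versions of $\Gamma$ and $\E(yX)$. Put $\Gamma_n'=\Gamma_nD^*$, $\Gamma_n''=D\Gamma_nD^*$, $\delta_n'=D\delta_n$ and $T^\dag=(T+\alpha I)^{-1}$. The predictor $\widehat y^{MP}_{n+1}$ of Mas and Pumo uses the slopes
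\begin{align*}
\widehat\phi^{MP}&=(\Gamma_n-\Gamma_n'\Gamma_n''^{\dag}\Gamma_n'^{*}+\beta I)^{-1}(\delta_n-\Gamma_n'\Gamma_n''^{\dag}\delta_n'),\\
\widehat\psi^{MP}&=(\Gamma_n''-\Gamma_n'^{*}\Gamma_n^{\dag}\Gamma_n'+\beta I)^{-1}(\delta_n'-\Gamma_n'^{*}\Gamma_n^{\dag}\delta_n).
\end{align*}
The bound (\ref{MP}) tends to zero only if $\beta/\alpha\to0$. In that regime each of the two estimates may account for the whole signal, which is then counted twice. Here and below, $\pm$ in the definition of a random curve is an independent symmetric sign.

\begin{proposition}\label{twice}
Let $X=\pm e_J$ with $\Pb(J=j)=2^{-j-1}$ for $j\geq0$, and let $\phi=e_1$, $\psi=0$. Then $\mathbf{A1}$--$\mathbf{A4}$ hold. If $\alpha,\beta\to0$ and $\beta/\alpha\to r\in[0,\infty)$, then
\[
\liminf_{n\to\infty}\E(\widehat y^{MP}_{n+1}-y^*_{n+1})^2\geq\frac14\left(\frac1{1+rd_1^2}+\frac{d_1^2}{r+d_1^2}-1\right)^2.
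\]
\end{proposition}

For $\alpha=n^{-1/8}$ and $\beta=n^{-1/4}$ the right side is $1/4$, while (\ref{MP}) would give $O(n^{-1/4})$. So (\ref{MP}) is false as stated. The identity $\phi=S^{-1}u$ in its proof omits from $u$ the term $\alpha\Gamma D^*\Gamma''^{\dag}\psi$, and a similar term is missing for the other slope. We use no result of that article.

\subsection{Identifiability}\label{ident}

The law of the data depends on the slopes only through $\theta=\phi+D^*\psi$, and (\ref{model}) is the model (\ref{flm}) in $W$. But $\theta$ does not inherit the regularity $\mathbf{H2}$. Consider the orthonormal functions
\[
u=\frac{e_0+e_1}{\sqrt2},\qquad v=\frac{e_0-e_1}{\sqrt2}.
\]
By (\ref{svd}),
\begin{equation}
u+D^*\left(-\frac{\sqrt2}{d_1}f_1\right)=v. \label{cancel}
\end{equation}
If $\Gamma=\gamma_u\,u\otimes u+\gamma_v\,v\otimes v$, then $\Gamma''=\frac12d_1^2(\gamma_u+\gamma_v)f_1\otimes f_1$. When $\gamma_v$ is small, the leading eigenfunctions of $\Gamma$ and $\Gamma''$ thus combine into a slope along which $X$ has almost no variance.

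Two things follow. Principal components should be extracted from the curves and from the derivatives separately. Moreover $\theta$ may have a coordinate of order one in a direction visited only by rare and large curves, which will be the source of our lower bound.

\section{Definition of the estimates}

Let $n\geq5$ and take five disjoint blocks $I_1,\dots,I_5$ of $N=\lfloor n/5\rfloor$ observations. The first block provides a threshold:
\[
b=\max\Big(1,\max_{i\in I_1}\|X_i\|_W^2\Big).
\]
For all other indices, including $n+1$, set $(\bar y_i,\bar X_i)=(y_i,X_i)\ind\{\|X_i\|_W^2\leq b\}$.

The second block provides $G_N=N^{-1}\sum_{i\in I_2}\bar X_i\otimes\bar X_i$. Let $P_k$ and $P_k''$ be the orthogonal projections on the first $k$ eigenvectors of $G_N$ and of $DG_ND^*$. Eigenvectors with eigenvalue zero are discarded, and ties are broken by a fixed measurable rule. The space $V_k=P_kW\times P_k''L$ has dimension at most $2k$.

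The last three blocks share one criterion. For $m=3,4,5$ and $w=(w_1,w_2)\in W\times L$,
\[
Q_{m,k}(w)=\frac1N\sum_{i\in I_m}\big(\bar y_i-\langle w_1,\bar X_i\rangle_W-\langle w_2,\bar X_i'\rangle_L\big)^2+\frac kN\big(1+\|w_1\|_W^2+\|w_2\|_L^2\big).
\]

\begin{definition}\label{def}
For $0\leq j\leq\lceil\log_2n\rceil$ let $k_j=2^j\lceil2b\rceil$, and let $\widehat\vartheta_j$ minimize $Q_{3,k_j}$ over $V_{k_j}$. For $m=4,5$ let $\widehat\jmath_m$ be the smallest minimizer of $j\mapsto Q_{m,k_j}(\widehat\vartheta_j)$. Set $\widehat\jmath=\min(\widehat\jmath_4,\widehat\jmath_5)$ and $(\widehat\phi,\widehat\psi)=\widehat\vartheta_{\widehat\jmath}$. The predictor is
\[
\widehat y_{n+1}=\langle\widehat\phi,\bar X_{n+1}\rangle_W+\langle\widehat\psi,\bar X_{n+1}'\rangle_L.
\]
\end{definition}

This definition involves neither $s,R_1,R_2,M,\sigma$ nor the law of $X$. Note that the prediction is zero when the new curve exceeds the threshold.

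\section{Main results and comments}

The tail of the curves enters through the single quantity
\[
m_n=\E\max_{1\leq i\leq n}\|X_i\|_W^2.
\]

\begin{theorem}\label{main}
Under $\mathbf{H1}$ and $\mathbf{H2}$, for all $n\geq5$,
\[
\E(\widehat y_{n+1}-y_{n+1}^*)^2\leq C\left\{\min_{k\geq1}\left(\frac kn+\lambda_k^{1+2s}\right)+\frac{m_n}{n}\right\},
\]
where $C$ depends only on $s,R_1,R_2,M,\sigma$.
\end{theorem}

Since $m_n=o(n)$ for every square integrable $X$, the bound always tends to zero. The next theorem shows that neither term can be improved. We write $\asymp$ for two-sided bounds with positive constants independent of $n$.

\begin{theorem}\label{lower}
Let $U,U_1,U_2,\dots$ be i.i.d.\ and nonnegative, with $M^2/2\leq\E U\leq M^2$. Let $\ell$ be positive and nonincreasing, with $\sup_kk\ell_k<\infty$. Then, for $n\geq5$,
\[
\mathcal{R}_n(\mathcal{D}(U,\ell))\asymp\min_{k\geq1}\left(\frac kn+\ell_k^{1+2s}\right)+\frac1n\E\max_{i\leq n}U_i,
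\]
with constants depending only on $s,R_1,R_2,M,\sigma,\ell$.
\end{theorem}

\begin{corollary}\label{rates}
Let $2\leq p\leq\infty$ and $a\geq1$. Over the laws of $\mathcal{M}_p$ such that $\lambda_k\leq M^2k^{-a}$ for all $k$, the minimax error is of order
\[
n^{-\frac{a(1+2s)}{a(1+2s)+1}}+n^{-1+\frac2p},
\]
and $\widehat y_{n+1}$ attains it. In particular, for $s=1/2$,
\[
\mathcal{R}_n(\mathcal{M}_p)\asymp n^{-2/3}+n^{-1+2/p}.
\]
\end{corollary}

So under $\mathbf{A4}$ the rate $n^{-2/3}$ holds exactly when $p\geq6$. With eight moments the rate is never faster than $n^{-3/4}$, however large $s$ and $a$ are. Above six moments the constant can be computed.

\begin{theorem}\label{constant}
For $s=1/2$ and $6<p\leq\infty$, as $n\to\infty$,
\[
\mathcal{R}_n(\mathcal{M}_p)=\frac{1+o(1)}3\left(\frac{2(R_1+R_2)M^2\sigma^2}{n}\right)^{2/3}.
\]
\end{theorem}

The threshold at six moments is caused by the derivative, as the following comparison shows.

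\begin{proposition}\label{single}
For $s=1/2$, $R_2=0$ and $2\leq p\leq\infty$, we have $\mathcal{R}_n(\mathcal{M}_p)\asymp n^{-2/3}+n^{-2+4/p}$. The rate is thus $n^{-2/3}$ exactly when $p\geq3$.
\end{proposition}

\begin{remark}\label{inj}
All the lower bounds remain valid when $X$ is centered with a known law, the noise is Gaussian and independent of $X$, and $\mathbf{A2}$ and $\mathbf{A3}$ are imposed.
\end{remark}

\begin{remark}
The constant of Theorem \ref{constant} is attained by a second predictor, which uses $R$, $M$ and $\sigma$. We do not determine the constant for $p\leq6$. The formula cannot extend to $p=6$ for all $\sigma$, because our lower bound of order $n^{-1+2/p}$ does not involve $\sigma$.
\end{remark}

\begin{remark}\label{zero}
For $s=0$, that is with no regularity at all, Theorem \ref{main} holds with $(1+m_n)\log n$ in place of $m_n$. Hence $\widehat y_{n+1}$ reaches the rate $n^{-1/2}$ without $\mathbf{A4}$ as soon as $p>4$.
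\end{remark}

\section{An application to some classical processes}

Take $s=1/2$ and let $X$ be integrated Brownian motion. This process is unbounded, so $\mathbf{A1}$ excludes it. Here $\lambda_k=O(k^{-2})$ and $m_n=O(\log n)$, and Theorem \ref{main} gives the error $O(n^{-4/5})$.

Now divide $X$ by $\sqrt{\chi^2_\nu/\nu}$, with an independent chi-square variable and $\nu>2$. The resulting Student process has $m_n=O(n^{2/\nu})$. The same predictor has error $O(n^{-4/5}+n^{-1+2/\nu})$, even when the fourth moment is infinite.

Finally, for Gaussian or bounded curves with exponentially decreasing eigenvalues, the error is $O(n^{-1}\log n)$. No separation of the eigenvalues is needed in any of these cases.

\section{Proofs}

The letters $C$ and $c$ denote positive constants with the dependence allowed in the statement being proved.

\subsection{Preliminary facts}

\textbf{Fact 1}: Let $\xi_1,\dots,\xi_N$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_i\|^2\leq b$. Let $G=\E(\xi_1\otimes\xi_1)$ and $G_N=N^{-1}\sum\xi_i\otimes\xi_i$. For $t>0$ and $0<\delta\leq1$,
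\[
(1-\delta)(G+tI)\preceq G_N+tI\preceq(1+\delta)(G+tI)
\]
outside an event of probability at most $8(1+\tr G/t)\exp\{-3N\delta^2t/(8b)\}$.

This is a standard consequence of Theorem 7.7.1 in Tropp (2015), which reads as follows. Let $Y$ be a sum of independent centered symmetric matrices with norms at most $B$. Let $\E Y^2\preceq V$ and $\nu=\|V\|_\infty$. Then, for $\delta\geq\sqrt\nu+B/3$,
\[
\Pb(\lambda_{\max}(Y)\geq\delta)\leq\frac{4\tr V}{\nu}\exp\left(-\frac{\delta^2/2}{\nu+B\delta/3}\right).
\]
Apply it to both signs of $(G+tI)^{-1/2}(G_N-G)(G+tI)^{-1/2}$ with $B=\nu=b/(Nt)$. For $V$ take $\nu G(G+tI)^{-1}$ with its top eigenvalue raised to $\nu$. If $\delta<\sqrt\nu+\nu/3$, the bound of Fact 1 exceeds one. The infinite dimensional case follows by projecting on the first eigenvectors of $G$ and passing to the limit.

\medskip
\textbf{Fact 2}: For positive compact $S,T$, an orthogonal projection $\Pi$ and $0<a\leq1$,
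\[
\|T^a\Pi\|_\infty\leq\|T\Pi\|_\infty^a,\qquad\|S^{1/2}(S^{1/2}-T^{1/2})\|_{\HS}\leq\|S-T\|_{\HS}.
\]
The first bound is Jensen's inequality $\langle T^{2a}x,x\rangle\leq\langle T^2x,x\rangle^a$ for unit $x$. For the second, write both operators between an eigenbasis of $S$ and one of $T$, and use $\sqrt x\,|\sqrt x-\sqrt y|\leq|x-y|$.

\medskip
\textbf{Fact 3}: If $\xi_1,\dots,\xi_N$ are i.i.d.\ in $[0,B]$ with mean $\mu$, the Chernoff bound gives
\[
\Pb\Big(N^{-1}\sum\xi_i\leq\mu/2\Big)\leq\exp\{-N\mu/(8B)\}.
\]

\textbf{Fact 4}: Let $w_1,\dots,w_k$ be orthonormal eigenvectors of $\Gamma$ with the same eigenvalue $\gamma>0$. Let the noise be $\mathcal{N}(0,\sigma^2)$ and independent of $X$, and let $n\gamma\rho^2\leq k\sigma^2$. Then every predictor has error at least $\gamma\rho^2/30$ for one of the $2^k$ slopes $\theta=\rho k^{-1/2}\sum_j\epsilon_jw_j$, $\epsilon_j\in\{-1,1\}$.

Indeed, project the predictor, as a function of $X_{n+1}$, on the orthogonal variables $\langle w_j,X_{n+1}\rangle$. Each coefficient with the wrong sign costs at least $\gamma\rho^2/k$. Two slopes differing by one sign give samples at Kullback divergence $2n\gamma\rho^2/(k\sigma^2)\leq2$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), the expected number of wrong signs is then at least $ke^{-2}/4$ for one of the slopes.

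\medskip
\begin{proof}[Proof of Proposition \ref{twice}]
The four assumptions are immediate from (\ref{svd}). All the empirical operators are diagonal in the bases $(e_j)$ and $(f_j)$. Put $g=\langle\Gamma_ne_1,e_1\rangle$ and $z=\langle\delta_n,e_1\rangle$. Both tend to $1/4$ a.s. Substitution in the formulas gives
\[
\langle\widehat\phi^{MP},e_1\rangle=\frac{z}{g+(\beta/\alpha)gd_1^2+\beta},\qquad
\langle\widehat\psi^{MP},f_1\rangle=\frac{d_1z}{gd_1^2+(\beta/\alpha)g+\beta}.
\]
The prediction at the curve $e_1$ therefore tends a.s.\ to $(1+rd_1^2)^{-1}+d_1^2(r+d_1^2)^{-1}$, while the target is $1$. Since $\Pb(J=1)=1/4$, Fatou's lemma concludes.
\end{proof}

\subsection{Outline of the proof of Theorem \ref{main}}

We work in the Hilbert space $W\times L$. Set $\vartheta=(\phi,\psi)$ and $Z_i=(\bar X_i,\bar X_i')$. Then
\[
\|\vartheta\|\leq RM^{2s},\qquad\|Z_i\|^2\leq2b\leq k_0,\qquad\bar y_i=\langle\vartheta,Z_i\rangle+\bar\varepsilon_i.
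\]
Let $\E_m$ be the expectation given the first $m$ blocks. Given $I_1$, the truncated observations are i.i.d. Given the curves as well, the $\bar\varepsilon_i$ are independent and centered, with variances at most $\sigma^2$. For fixed $w$ define
\[
r(w)=\E_1\langle w-\vartheta,Z_{n+1}\rangle^2,
\]
and set
\[
\omega=\E_1\big[\|X_{n+1}\|^2\ind\{\|X_{n+1}\|^2>b\}\big],\qquad\tau=\frac bN+\omega.
\]
The quality of the $j$-th candidate is measured by
\[
T_j=r(\widehat\vartheta_j)+\pen_j,\qquad\pen_j=\frac{k_j}N\big(1+\|\widehat\vartheta_j\|^2\big)\geq\frac{2^j}N.
\]
Separating the cases where the new curve is truncated or not, we get
\begin{equation}
\E(\widehat y_{n+1}-y_{n+1}^*)^2\leq\E T_{\widehat\jmath}+2\|\vartheta\|^2\E\omega. \label{decomp}
\end{equation}
Four lemmas follow. The first bounds $\E\tau$. The second shows that $V_k$ approximates $\vartheta$ well, and the third that $\widehat\vartheta_j$ is nearly the best element of $V_{k_j}$. The fourth shows that the choice of $\widehat\jmath$ loses only a constant factor.

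\subsection{Proof of the main Theorem}

\begin{lemma}\label{record}
$\E\tau\leq(1+2m_n)/N$.
\end{lemma}

\begin{proof}
Clearly $\E b\leq1+m_n$. Among the $N+1$ variables $\|X_i\|^2$, $i\in I_1\cup\{n+1\}$, at most one is strictly larger than all the others. By exchangeability, $(N+1)\E\omega\leq m_{N+1}\leq m_n$.
\end{proof}

\begin{lemma}\label{approx}
For $k\geq1$ let $\vartheta^{(k)}=(P_k\phi,P_k''\psi)\in V_k$. Then
\[
\E_1r(\vartheta^{(k)})\leq C(\lambda_k^{1+2s}+\tau).
\]
\end{lemma}

\begin{proof}
Put $\Pi=I-P_k$ and $\Lambda=\|\Gamma^{1/2}\Pi\Gamma^s\|_\infty^2$. Define $\Lambda''$ in the same way from $\Gamma''$ and $P_k''$. By $\mathbf{H2}$,
\[
r(\vartheta^{(k)})\leq2R_1^2\Lambda+2R_2^2\Lambda''.
\]
We bound $\E_1\Lambda$. The same argument applies to $\Lambda''$, because $D$ is a contraction and $\lambda_k(\Gamma'')\leq\lambda_k$.

Since $\Lambda\leq M^{2+4s}$, we may assume $\tau\leq1$. With $G=\E_1G_N$ we have $G\preceq\Gamma\preceq G+\omega I$. The projection $\Pi$ commutes with $G_N$, and $\|G_N\Pi\|_\infty\leq\lambda_k(G_N)$. Moreover
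\[
\Lambda\leq\|\Gamma^{1/2}\Pi\|_\infty^2\|\Gamma^s\Pi\|_\infty^2.
\]

\emph{Case $s<1/2$.} Apply Fact 1 with $\delta=1/2$ and $t=\tau^{1/(1+2s)}\geq\tau$. The exceptional event has probability at most
\[
8(1+M^2/\tau)\exp\Big(-\tfrac3{32}\tau^{-2s/(1+2s)}\Big)\leq C\tau.
\]
Outside it,
\[
\|\Gamma^{1/2}\Pi\|_\infty^2=\|\Pi\Gamma\Pi\|_\infty\leq\omega+2(\lambda_k(G_N)+t)\leq3\lambda_k+4t.
\]
Fact 2, with $T=\Gamma^{1/2}$ and $a=2s$, gives $\Lambda\leq(3\lambda_k+4t)^{1+2s}\leq C(\lambda_k^{1+2s}+\tau)$.

\emph{Case $s\geq1/2$.} Let $\Delta=\|G_N-\Gamma\|_\infty$. Then
\[
\E_1\Delta^2\leq2\E_1\|G_N-G\|_{\HS}^2+2\omega^2\leq2bM^2/N+2\omega^2\leq C\tau.
\]
It suffices to prove $\Lambda\leq C(\lambda_k^{1+2s}+\Delta^2)$, which is trivial when $\Delta>1$. Let $\Delta\leq1$ and $z=\lambda_k+2\Delta\leq M^2+2$. Both $\|G_N\Pi\|_\infty$ and $\|\Gamma\Pi\|_\infty$ are at most $z$. Hence $\|\Gamma^a\Pi\|_\infty\leq z^a$ for $0<a\leq1$, by Fact 2. For $a>1$, the identity
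\[
\Gamma^a\Pi=\Gamma^{a-1}(\Gamma-G_N)\Pi+\Gamma^{a-1}\Pi G_N\Pi
\]
gives $\|\Gamma^a\Pi\|_\infty\leq M^{2a-2}\Delta+z\|\Gamma^{a-1}\Pi\|_\infty$. By induction $\|\Gamma^s\Pi\|_\infty\leq C(z^s+\Delta)$. Since $1+2s\geq2$, we obtain
\[
\Lambda\leq Cz(z^{2s}+\Delta^2)\leq C(\lambda_k^{1+2s}+\Delta^2),
\]
as required.
\end{proof}

The next proof uses the leave-one-out method of Forster, Warmuth (2002) and Mourtada, Rosasco (2022). We give it in full because $\vartheta$ need not belong to $V_k$.

\begin{lemma}\label{ridge}
For each $j$, with $k=k_j$, and for every $w\in V_k$,
\[
\E_2T_j\leq5\Big(r(w)+\frac kN\|w\|^2\Big)+(1+6\sigma^2)\frac kN.
\]
\end{lemma}

\begin{proof}
Number the block $I_3$ from $1$ to $N$ and add an independent copy with index $0$. Let $\zeta_i$ be the projection of $Z_i$ on $V_k$ and let $\mu_i=\langle\vartheta,Z_i\rangle$. On $V_k$ set
\[
S=kI+\sum_{i=1}^N\zeta_i\otimes\zeta_i,\qquad S_+=S+\zeta_0\otimes\zeta_0,\qquad h=\langle S^{-1}\zeta_0,\zeta_0\rangle\leq1.
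\]
Then $\widehat\vartheta_j=A+B$, where $A=S^{-1}\sum_{i=1}^N\mu_i\zeta_i$ and $B=S^{-1}\sum_{i=1}^N\bar\varepsilon_i\zeta_i$. Given the curves, $B$ is centered with covariance at most $\sigma^2S^{-1}$. The cross terms therefore vanish.

Let $A_+=S_+^{-1}\sum_{i=0}^N\mu_i\zeta_i$. From $S(A_+-A)=(\mu_0-\langle A_+,\zeta_0\rangle)\zeta_0$ we get
\[
\mu_0-\langle A,\zeta_0\rangle=(1+h)(\mu_0-\langle A_+,\zeta_0\rangle).
\]
The vector $A_+$ minimizes $\sum_{i=0}^N(\mu_i-\langle\cdot,\zeta_i\rangle)^2+k\|\cdot\|^2$ over $V_k$. By exchangeability,
\[
\E_2r(A)\leq\frac4{N+1}\E_2\sum_{i=0}^N(\mu_i-\langle A_+,\zeta_i\rangle)^2\leq4\Big(r(w)+\frac kN\|w\|^2\Big).
\]
The corresponding minimizing property of $A$ gives $\frac kN\E_2\|A\|^2\leq r(w)+\frac kN\|w\|^2$.

Turning to $B$, we have $h\leq2h/(1+h)=2\langle S_+^{-1}\zeta_0,\zeta_0\rangle$, and
\[
\sum_{i=0}^N\langle S_+^{-1}\zeta_i,\zeta_i\rangle\leq\dim V_k\leq2k.
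\]
Hence $\E_2\langle B,\zeta_0\rangle^2\leq\sigma^2\E_2h\leq4\sigma^2k/N$. Finally $\E_2\|B\|^2\leq\sigma^2\E_2\tr S^{-1}\leq2\sigma^2$. Adding these bounds proves the lemma.
\end{proof}

A second moment argument on one validation block costs $C/N$ for each candidate, hence a logarithm in total. The second block makes these costs summable. Using independent repetitions in place of higher moments is a classical idea; see Hsu, Sabato (2016).

\begin{lemma}\label{select}
$\E_3T_{\widehat\jmath}\leq C\min_jT_j$.
\end{lemma}

\begin{proof}
We condition throughout on the first three blocks. Let $*$ be an index minimizing $T_j$. Put $r_j=r(\widehat\vartheta_j)$, $\chi_{ji}=\langle\widehat\vartheta_j-\vartheta,Z_i\rangle$ and
\[
\widehat r_j=\frac1N\sum_{i\in I_4}\chi_{ji}^2,\qquad\widehat T_j=\widehat r_j+\pen_j,\qquad\Xi=\max_j\frac{T_j}{\widehat T_j}.
\]
With $K=1+\|\vartheta\|^2$ we have
\begin{equation}
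\chi_{ji}^2\leq k_0K(1+\|\widehat\vartheta_j\|^2)=K2^{-j}N\pen_j. \label{range}
\end{equation}
For $x\geq2$, the inequality $T_j>x\widehat T_j$ forces both $r_j>(x-1)\pen_j$ and $\widehat r_j<r_j/2$. By Fact 3 and (\ref{range}),
\[
\Pb(\Xi>x)\leq\sum_{j\geq0}\exp\{-2^j(x-1)/(8K)\},
\]
so $\E_3\Xi^2\leq C$. Also by (\ref{range}), $\E_3\widehat T_*^2\leq T_*^2+K\pen_*r_*\leq CT_*^2$. Therefore
\begin{equation}
\E_3(\Xi\widehat T_*)\leq CT_*. \label{xi}
\end{equation}

Now let
\[
\xi_j=\frac{N^{-1}\sum_{i\in I_4}\bar\varepsilon_i(\chi_{ji}-\chi_{*i})}{\big(N^{-1}\sum_{i\in I_4}(\chi_{ji}-\chi_{*i})^2\big)^{1/2}},
\]
with $0/0=0$. Given the curves of $I_4$, which determine $\Xi$, the mean of $\xi_j^2$ is at most $\sigma^2/N$. On $\{\widehat\jmath_4=j\}$, comparing the criteria at $j$ and at $*$ gives
\[
\widehat T_j\leq\widehat T_*+2|\xi_j|\big(\widehat r_j^{\,1/2}+\widehat r_*^{\,1/2}\big)\leq\tfrac32\widehat T_*+\tfrac12\widehat T_j+4\xi_j^2.
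\]
On that event we thus have $T_j\leq\Xi(3\widehat T_*+8\xi_j^2)$. Write $p_j=\Pb(\widehat\jmath_4=j)$ and $c_j=3\E_3[\Xi\widehat T_*\ind\{\widehat\jmath_4=j\}]$. Taking expectations and using (\ref{xi}),
\[
p_jT_j\leq c_j+\frac CN,\qquad\sum_jc_j\leq CT_*.
\]
Since $T_j\geq2^j/N$ and $T_*\geq1/N$, it follows that $p_j\leq C2^{-j}NT_*$. Hence
\[
q_j:=\sum_{l\geq j}p_l\leq\min(1,C2^{-j}NT_*).
\]
The indices $\widehat\jmath_4$ and $\widehat\jmath_5$ are i.i.d., so $\Pb(\widehat\jmath=j)\leq2p_jq_j$. We conclude that
\[
\E_3T_{\widehat\jmath}\leq2\sum_jp_jT_jq_j\leq2\sum_jc_j+\frac CN\sum_jq_j\leq CT_*,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The quantity $k/n+\lambda_k^{1+2s}$ exceeds $1$ for $k>n$ and is at most $1+M^{2+4s}$ for $k=1$. It is therefore enough to consider $k\leq n$. Let $j$ be the smallest index with $k_j\geq k$. It depends only on the first block, and $k_j\leq3b+2k$. Apply Lemma \ref{select}, then Lemma \ref{ridge} with $w=\vartheta^{(k_j)}$, whose norm is at most $\|\vartheta\|$, then Lemma \ref{approx}:
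\[
\E_1T_{\widehat\jmath}\leq C\E_1T_j\leq C\Big(\frac kN+\lambda_k^{1+2s}+\tau\Big).
\]
The theorem follows from (\ref{decomp}), Lemma \ref{record} and $N\geq n/10$.
\end{proof}

For Remark \ref{zero}, take $t=22\tau\log n$ in the first case of Lemma \ref{approx}. The exceptional event then has probability at most $8(1+M^2N)n^{-2}\leq C\tau$, and outside it $\Lambda\leq3\lambda_k+4t$. The rest is unchanged.

\subsection{Proof of the lower bounds}

In all lower bounds the noise is $\mathcal{N}(0,\sigma^2)$ and independent of $X$.

\medskip
\begin{proof}[Proof of Theorem \ref{lower}]
The upper bound is Theorem \ref{main}. We bound $\mathcal{R}_n$ from below by each term in turn.

\emph{The spectral term.} Fix $k$, and let $\gamma=\eta\ell_k$ with $\eta=\min\{1,M^2/(2\sup_jj\ell_j)\}$. Take
\[
X=\pm(k\gamma U/\E U)^{1/2}e_J,
\]
where $J$ is uniform on $\{1,\dots,k\}$ and independent of $U$. We have $k\gamma\leq\E U$, and $\Gamma$ has $k$ nonzero eigenvalues, all equal to $\gamma$. So this law is in $\mathcal{D}(U,\ell)$. With $\psi=0$, $\mathbf{H2}$ allows every $\theta$ of norm at most $R_1\gamma^s$ in the span of $e_1,\dots,e_k$. Fact 4 with $\rho^2=\min\{R_1^2\gamma^{2s},k\sigma^2/(n\gamma)\}$ gives
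\begin{equation}
\mathcal{R}_n\geq c\min(k/n,\ell_k^{1+2s})\qquad\text{for all }k. \label{flat}
\end{equation}
Let $k^*$ be the smallest $k$ with $k/n\geq\ell_k^{1+2s}$. The spectral term is at most $2k^*/n$, and (\ref{flat}) with $k=\max(k^*-1,1)$ gives $\mathcal{R}_n\geq ck^*/n$.

\emph{The tail term.} Realize $U$ as a nondecreasing function of a uniform variable. This gives an event $\mathcal{E}$ of probability $1/(2n)$ and a number $x\geq0$ such that $U\geq x$ on $\mathcal{E}$ and $U\leq x$ outside $\mathcal{E}$. Then
\begin{equation}
\E\max_{i\leq n}U_i\leq x+n\E(U-x)_+\leq2n\E(U\ind_{\mathcal{E}}). \label{quantile}
\end{equation}
Now let $\eta=\min(1,\ell_2/M^2)$ and, with $u,v$ as in Section \ref{ident},
\[
X=\pm\sqrt{\eta U}\,\big(v\ind_{\mathcal{E}}+u\ind_{\mathcal{E}^c}\big).
\]
Its covariance is $\gamma_u\,u\otimes u+\gamma_v\,v\otimes v$, where $\gamma_v=\eta\E(U\ind_{\mathcal{E}})$ and
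\[
\gamma_0:=\eta M^2/2\leq\gamma_u+\gamma_v\leq\ell_2.
\]
This law is in $\mathcal{D}(U,\ell)$. Set
\[
\rho=\min\Big\{R_1(\gamma_0/2)^s,\ \frac{R_2d_1}{\sqrt2}\,(d_1^2\gamma_0/2)^s\Big\}.
\]
We claim that $\mathbf{H2}$ allows $\theta=\rho v$, hence also $\theta=-\rho v$. If $\gamma_v\geq\gamma_0/2$, take $(\phi,\psi)=(\rho v,0)$. Otherwise $\gamma_u\geq\gamma_0/2$, and by (\ref{cancel}) we may take $(\phi,\psi)=\rho(u,-\sqrt2f_1/d_1)$.

With probability at least $1/2$, none of the $n$ observations falls in $\mathcal{E}$. The responses then equal the noise under both slopes, so a predictor takes the same value under both, while the two targets are opposite. The average of the two errors is therefore at least
\begin{equation}
\tfrac12\E\langle\rho v,X\rangle^2=\tfrac12\rho^2\gamma_v\geq\frac{\rho^2\eta}{4n}\E\max_{i\leq n}U_i, \label{rare}
\end{equation}
by (\ref{quantile}).
\end{proof}

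\begin{proof}[Proof of Corollary \ref{rates}]
On $\mathcal{M}_p$ we have $m_n\leq M^2n^{2/p}$, so Theorem \ref{main} gives the upper bound. For the lower bound let $\ell_k=M^2k^{-a}$. Let $U$ equal $M^2n^{2/p}/2$ with probability $1/n$, and $M^2/2$ otherwise. Then $M^2/2\leq\E U\leq M^2$, $\mathcal{D}(U,\ell)\subset\mathcal{M}_p$ and $\E\max_{i\leq n}U_i\geq M^2n^{2/p}/4$. Theorem \ref{lower} applies, since its constants do not depend on $U$. For the last statement, note that the eigenvalue condition with $a=1$ holds on all of $\mathcal{M}_p$.
\end{proof}

\subsection{Proof of Theorem \ref{constant}}

The linear filter and the Gaussian prior used below come from Pinsker (1980). What is particular to the derivative is the decomposition (\ref{split}), which explains why the two radii add. Write $\mathcal{P}_n=\frac13(2RM^2\sigma^2/n)^{2/3}$.

\medskip
\begin{proof}[Upper bound]
We may assume $6<p<\infty$. By polar decomposition of $D\Gamma^{1/2}$, we have $\psi=D\Gamma^{1/2}g_3$ with $\|g_3\|\leq R_2$. Thus
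\[
\theta=\Gamma^{1/2}(g_1+g_3)-(I-D^*D)\Gamma^{1/2}g_3.
\]
By (\ref{svd}), $I-D^*D$ multiplies $e_j$ by $(1+\pi^2j^2)^{-1}$. Let $q=\lceil n^{1/5}\rceil$ and let $W_q$ be the span of $e_0,\dots,e_{q-1}$. We obtain
\begin{equation}
\theta=\Gamma^{1/2}g+\theta_1+\theta_2,\qquad\|g\|\leq R,\quad\theta_1\in W_q,\quad\|\theta_2\|\leq MRq^{-2}. \label{split}
\end{equation}
Also $\|\theta\|\leq\|\phi\|+\|\psi\|\leq MR$.

Define $\mathsf{X}:W\to\mathbb{R}^n$ by $\mathsf{X}w=n^{-1/2}(\langle X_i,w\rangle)_{i\leq n}$, so that $\mathsf{X}^*\mathsf{X}=\Gamma_n$. Let $\mathsf{Y}=n^{-1/2}(y_i)_{i\leq n}$ and $\kappa^3=2\sigma^2M^2/(27nR^2)$. Let $F$ be the image of $\mathsf{X}\mathsf{X}^*$ under the function $x\mapsto(1-\kappa/x)_+$, taken to be zero at zero. Let $\Pi$ be the orthogonal projection of $\mathbb{R}^n$ on $(I-F)\mathsf{X}W_q$, and set
\[
S=F+\Pi(I-F).
\]
Let $\widetilde\theta$ be the minimizer of $\|\mathsf{X}w-S\mathsf{Y}\|$ over $\|w\|\leq MR$ with smallest norm. We predict by $\langle\widetilde\theta,X_{n+1}\rangle$. Since $\mathsf{X}\widetilde\theta$ is the projection of $S\mathsf{Y}$ on a closed convex set containing $\mathsf{X}\theta$,
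\[
\E\|\Gamma_n^{1/2}(\widetilde\theta-\theta)\|^2\leq\E\|S\mathsf{Y}-\mathsf{X}\theta\|^2\leq\E\|(I-S)\mathsf{X}\theta\|^2+\frac{\sigma^2}n\E\|S\|_{\HS}^2.
\]

The operator $I-S=(I-\Pi)(I-F)$ is a contraction which vanishes on $\mathsf{X}W_q$. Moreover $\|(I-F)\mathsf{X}\Gamma_n^{1/2}\|_\infty\leq\kappa$. By (\ref{split}) and Fact 2,
\[
\|(I-S)\mathsf{X}\theta\|\leq R\kappa+R\|\Gamma_n-\Gamma\|_{\HS}+\|\mathsf{X}\theta_2\|.
\]
In quadratic mean the last two terms are $O(n^{-1/2})$ and $O(n^{-2/5})$, hence $o(\kappa)$. Next, $x(1-x)^2\leq4/27$ on $[0,1]$, so $\|F\|_{\HS}^2\leq4\tr\Gamma_n/(27\kappa)$. We also have $\|S\|_{\HS}\leq\|F\|_{\HS}+\sqrt q$ and $q=o(1/\kappa)$. Uniformly over the class, we get
\begin{equation}
\E\|\Gamma_n^{1/2}(\widetilde\theta-\theta)\|^2\leq(1+o(1))\Big(R^2\kappa^2+\frac{4\sigma^2M^2}{27n\kappa}\Big)=(1+o(1))\mathcal{P}_n. \label{insample}
\end{equation}

It remains to replace $\Gamma_n$ by $\Gamma$. Apply Fact 1 to the $n$ curves $X_i\ind\{\|X_i\|^2\leq n^{2/p}\}$, with $\delta=1/\log n$ and $t=n^{2/p-1}\log^4n$. Their covariances satisfy $G_n\preceq\Gamma_n$ and $\Gamma\preceq G+M^pn^{2/p-1}I$. Hence, outside an event of probability $o(1/n)$,
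\[
\Gamma\preceq(1-\delta)^{-1}\Gamma_n+CtI.
\]
Since $\|\widetilde\theta-\theta\|\leq2MR$, (\ref{insample}) yields
\[
\E\|\Gamma^{1/2}(\widetilde\theta-\theta)\|^2\leq(1+o(1))\mathcal{P}_n+Ct+o(1/n).
\]
Finally $t=o(n^{-2/3})$, because $p>6$.
\end{proof}

\begin{proof}[Lower bound]
Let $k$ be an integer with $k^3\sim nR^2M^4/(2\sigma^2)$. Take $X=\pm Me_J$, with $J$ uniform on $\{k+1,\dots,2k\}$. If $\sum a_j^2\leq1$, the choice $g_1=R_1\sum a_je_j$, $g_2=R_2\sum a_jf_j$ in $\mathbf{H2}$ gives
\[
\theta=\frac M{\sqrt k}\sum_{j=k+1}^{2k}(R_1+R_2d_j^2)a_je_j.
\]
So all slopes in the span of these $e_j$ with norm at most $\rho=M(R_1+R_2d_k^2)/\sqrt k$ are allowed.

Draw the $k$ coordinates of $\theta$ independently from $\mathcal{N}(0,\varsigma)$, with $\varsigma=(1-k^{-1/4})\rho^2/k$. By Chebyshev's inequality, the event $\mathcal{B}=\{\|\theta\|\leq\rho\}$ satisfies $\Pb(\mathcal{B}^c)\leq2k^{-1/2}$. Let $\mathcal{F}$ be generated by the sample and $X_{n+1}$. For any predictor $\widetilde y$, the error $\xi=\widetilde y-y^*_{n+1}$ is Gaussian given $\mathcal{F}$, with variance
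\[
V=\Big(\frac1{M^2\varsigma}+\frac\nu{\sigma^2}\Big)^{-1},
\]
where $\nu$ is the number of sample curves collinear with $X_{n+1}$. Every Gaussian variable, centered or not, satisfies $\E\xi^4\leq3(\E\xi^2)^2$. The Cauchy-Schwarz inequality therefore gives
\[
\E(\xi^2\ind_{\mathcal{B}}|\mathcal{F})\geq\E(\xi^2|\mathcal{F})\Big(1-\sqrt{3\Pb(\mathcal{B}^c|\mathcal{F})}\Big)_+\geq V\Big(1-\sqrt{3\Pb(\mathcal{B}^c|\mathcal{F})}\Big).
\]
The variable $V$ depends only on the curves, which are independent of $\mathcal{B}$. Apply Jensen's inequality, first given the curves and then to $\nu$, whose mean is $n/k$:
\[
\E(\xi^2\ind_{\mathcal{B}})\geq\Big(1-\sqrt{3\Pb(\mathcal{B}^c)}\Big)\E V\geq(1-o(1))\Big(\frac{k^2}{R^2M^4}+\frac n{k\sigma^2}\Big)^{-1}.
\]
The right side is $(1-o(1))\mathcal{P}_n$, and the left side is at most the maximal error of $\widetilde y$.
\end{proof}

\subsection{The remaining statements}

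\begin{proof}[Proof of Proposition \ref{single}]
Take $U$ and $\ell$ as in the proof of Corollary \ref{rates}, with $a=1$. The bound (\ref{flat}) used only $\psi=0$, and it gives $cn^{-2/3}$. In (\ref{rare}) we may take $\psi=0$ and $\rho=R_1\gamma_v^{1/2}$, which gives $R_1^2\gamma_v^2/2\geq cn^{-2+4/p}$.

For the upper bound it suffices to treat $2\leq p\leq3$. Let $t=n^{2/p-1}\in[n^{-1/3},1]$, and now set $\bar X_i=X_i\ind\{\|X_i\|^2\leq nt\}$. Let $G_n$ be the empirical covariance of these $n$ curves, and
\[
\widetilde\theta=(G_n+tI)^{-1}\frac1n\sum_{i=1}^ny_i\bar X_i.
\]
We have $\E\|\bar X_1\|^4\leq M^pnt^2$ and $\|\Gamma-\E G_n\|_\infty\leq M^pt$. Hence $\Xi=1+\|G_n-\Gamma\|_\infty/t$ and $\tr G_n$ have bounded second moments. Since $\Gamma\preceq\Xi(G_n+tI)$, the error given the $n$ sample curves is at most
\[
R_1^2t^2\|\Gamma^{1/2}(G_n+tI)^{-1}\Gamma^{1/2}\|_\infty^2+\frac{\sigma^2}n\tr\big[\Gamma(G_n+tI)^{-2}G_n\big]\leq R_1^2t^2\Xi^2+\frac{\sigma^2\,\Xi\tr G_n}{nt}.
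\]
Its mean is $O(t^2)$, because $1/(nt)\leq t^2$.
\end{proof}

\begin{proof}[Proof of Remark \ref{inj}]
Each lower bound was proved for one centered law, with Gaussian noise and almost surely nonzero slopes $\theta$. Only $\mathbf{A2}$ remains to be checked.

Each of these laws uses a finite number $d$ of directions from one of the bases $(e_j)$ or $(u,v,e_2,e_3,\dots)$. With probability $\epsilon$, independently, keep the norm and the sign of $X$ but replace its direction by an unused basis vector. Choose the $i$-th unused vector with probability proportional to $2^{-i}\ell_{d+i}$ (to $2^{-i}$ for Theorem \ref{constant}). For small $\epsilon$ the law stays in the class. Now $\Gamma$ is injective, and so is $\Gamma''=D\Gamma D^*$, because $D^*$ is.

The eigenvectors of $\Gamma$ and $\Gamma''$ used above remain eigenvectors, with eigenvalues at least $1-\epsilon$ times the former ones. The slopes $\theta$ are orthogonal to the new directions, so the new curves carry no information. The same arguments apply, and their bounds tend to the former ones as $\epsilon\to0$.
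\end{proof}

\end{document}
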